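# Fully Private Matrix Multiplication with Adaptive Requests: The Cost of Not Knowing the Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fully private grouped matrix multiplication, a master retrieves $s$ products from two libraries of $L$ matrices and hides its choice from any $T$ workers. This takes $O(s+T)$ answers if the whole group is known in advance. We ask what it takes when each product must be delivered before the next is chosen. We consider perfectly private schemes with linear decoding, a fixed schedule, no stragglers and $r$ multiplications per answer. Over large fields, the optimum is exactly $T+(T+1)s$ answers as long as this number is at most $L/r$. Beyond that point the cost levels off. Over large fields of characteristic two, $100(L+T)+O_\varepsilon(T^\varepsilon s)$ answers suffice for every $\varepsilon>0$. For such fields, fixed $r$ and $s,T\le L^2$, the optimum is therefore $\min\{sT,\,L+T+s\}$ up to a factor $T^{o(1)}$. For large libraries and fields, we also find the exact optimum for any sequence of group sizes.

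## I. Introduction and Motivation

In *fully private matrix multiplication* (FPMM), workers store two libraries of matrices, and a master obtains one product $\mathbf A_i\mathbf B_j$ without revealing $(i,j)$ to any $T$ of them. Without partitioning, the scheme of Zhu and Li [2] uses $2T+1$ answers. Tauz and Dolecek [1] introduced the *grouped* version (FPGMM). Using cross-subspace alignment [3], they retrieve $s$ products from $2s+2T-1$ answers with one multiplication per answer. The cost of collusion is thus paid once for the group, whereas multi-round FPMM pays it for every product.

This saving requires the master to know all its requests at the start. Often it does not. A recommender system serves users as they arrive, and a search procedure uses one product to choose the next. We therefore ask whether the cost of collusion can still be shared when the group is revealed one request at a time.

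The answer depends on the size of the libraries. Until the master has collected $L/r$ answers, every new product costs at least $T+1$ more. After a setup of $O(L+T)$ answers, however, the amortized cost of a product can be brought down to $T^{o(1)}$ over large fields of characteristic two. Since the libraries have $L^2$ products, such a setup can contain only a small fraction of them when $T\ll L^2$.

The closest earlier work that we know of is secure matrix multiplication with precomputation [4], [5]. There the user computes products of random masks in advance, in the spirit of Beaver triples [6]. Our master cannot do so, since it holds no matrices and multiplies none. We borrow the idea of stored *hints* that are consumed and refreshed from offline/online private information retrieval [7]. We also use the passage from locally decodable codes to batch codes [8], lifted codes [9], and routing through a random destination [10]. To our knowledge, the adaptive problem, its lower bounds and this combination of tools are new.

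Section II gives the model, Section III an example, and Section IV the results. Section V contains the main scheme, Section VI the converse, and Section VII open questions. The remaining proofs are in the Appendix.

*Notation:* We write $[L]=\{1,\dots,L\}$, $\mathbf e_i$ for the unit vectors of $\mathbb F_q^L$, and $\mathbf E_{ij}=\mathbf e_i\mathbf e_j^\top$. For a set $\mathcal X$ of matrices, $\operatorname{col}(\mathcal X)$ and $\operatorname{row}(\mathcal X)$ are the sums of their column spaces and row spaces.

## II. System Model and Preliminaries

Each of $N$ workers stores $\mathbf A_1,\dots,\mathbf A_L,\mathbf B_1,\dots,\mathbf B_L\in\mathbb F_q^{\alpha\times\alpha}$. The *value* of a matrix $\mathbf Q\in\mathbb F_q^{L\times L}$ is $\sum_{i,j}Q_{ij}\mathbf A_i\mathbf B_j$. As in the scheme of [1], a *query* consists of $r$ pairs $(\mathbf a_k,\mathbf b_k)$ of vectors in $\mathbb F_q^L$. Its matrix is $\sum_k\mathbf a_k\mathbf b_k^\top$. The answer is the value of this matrix, which the worker computes with $r$ matrix multiplications.

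A scheme has a setup round $0$, followed by rounds $t=1,\dots,K$ with the following phases.

- **Encoding Phase:** The master learns a list $\mathcal S_t$ of $s_t$ pairs in $[L]^2$. It forms $n_t$ queries, which are arbitrary functions of $\mathcal S_1,\dots,\mathcal S_t$ and its private randomness. The $n_0$ setup queries depend on the randomness alone.
- **Query and Computation:** The workers answer. The *schedule*, meaning the numbers $n_t$ and the recipient of each query, is fixed in advance. There are no stragglers.
- **Reconstruction:** The master decodes linearly. For every $(i,j)\in\mathcal S_t$, the matrix $\mathbf E_{ij}$ must lie in the span of the query matrices of rounds $0,\dots,t$.

*Privacy* requires that, for any set of at most $T\ge1$ workers, the joint distribution of all queries they ever receive is the same for all $(\mathcal S_1,\dots,\mathcal S_K)$. This also protects requests chosen on the basis of earlier products, because those products do not depend on the master's randomness. The $s_t$ are public upper bounds, and smaller or empty groups are hidden by padding.

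The cost of a scheme is its total number of answers, $R=\sum_{t\ge0}n_t$. Giving every query to its own worker preserves privacy, so $R$ extends the recovery threshold of the non-straggler scenario in [1]. Let $R^*_{s_1,\dots,s_K}$ be the least cost over all schemes and all $N$. We write $R^*(s)$ for the case of $s$ rounds with one request each.

A *hint* is a matrix in the span of the past queries whose value the master has stored. Hints are obtained by packed secret sharing [11].

**Lemma 1.** *Let $q\ge5T$. Any $H$ matrices $\mathbf y_k\mathbf z_k^\top$ can be fetched as hints from $4T-1$ workers, with $r=1$, using $(4T-1)\lceil H/T\rceil\le4(H+T)$ answers. Whatever the vectors $\mathbf y_k,\mathbf z_k$ are, the queries of any $T$ workers are independent and uniform.*

*Proof.* Treat $T$ matrices at a time. Choose uniformly random vector polynomials $\mathbf y(x),\mathbf z(x)$ of degree less than $2T$ that take the values $\mathbf y_k,\mathbf z_k$ at $T$ fixed points. Send their evaluations at $4T-1$ other points. Any $T$ of these evaluations are independent and uniform. The product $\mathbf y(x)\mathbf z(x)^\top$ has degree at most $4T-2$, so it can be interpolated. ∎

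The second ingredient is due to Guo, Kopparty and Sudan. Appendix A recalls the short proof.

**Lemma 2** ([9]). *Fix $\mu\ge2$. For every sufficiently large power of two $\kappa$, the functions $\mathbb F_\kappa^\mu\to\mathbb F_2$ that sum to zero on every affine line form a space of dimension at least $\kappa^\mu/2$.*

## III. Illustrative Example and Discussion

We first show that a large setup reduces the cost of a product to one answer. Let $q\ge\max\{5T,s\}$. Choose uniformly random vector polynomials
$$\mathbf p(x)=\sum_{a=0}^{T-1}\mathbf p_ax^a,\qquad \mathbf p'(x)=\sum_{a=0}^{T-1}\mathbf p'_ax^a.\tag{1}$$
Fetch the $2LT$ hints $\mathbf e_i\mathbf p_a'^\top$ and $\mathbf p_a\mathbf e_j^\top$ by Lemma 1. For a request $(i,j)$, take an unused $\xi\in\mathbb F_q$ and send a new worker the query
$$\big(\mathbf e_i+\mathbf p(\xi),\ \mathbf e_j+\mathbf p'(\xi)\big).$$
Its matrix differs from $\mathbf E_{ij}$ by a combination of hints. Any $T$ such queries are independent and uniform, and a coalition's setup queries are independent of them. Hence
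$$R^*(s)\le8LT+s.\tag{2}$$

This scheme stores $T$ hints for every library matrix, because any one matrix may be requested many times in a row. Two further ideas remove the factor $T$.

The first is to share hints between indices. Let $\mathbf u_1=\mathbf e_1$, $\mathbf u_2=\mathbf e_2$ and $\mathbf u_3=\mathbf e_1+\mathbf e_2$, and attach one single-use hint to each. Two requests for $\mathbf A_1$ can be served through $\mathbf u_1$ and through $\mathbf u_3-\mathbf u_2$, so three hints do the work of four. Lemma 2 extends this to long runs of requests with a constant number of hints per index.

The second idea concerns the product of the left pad and the right pad, which the master must also know. If every hint has its own pad, there are too many pairs of pads to store. We therefore exchange each pad for another along the edges of a sparse network, until the left and right pads reach a pair whose product is stored.

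## IV. Main Result

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following hold for all positive integers $L,T,r,s$.*

*(a) Over every finite field,*
$$R^*(s)\ge\min\{T+(T+1)s,\ L/r\}.$$

*(b) If $q\ge5T$ is a power of two, there is a scheme with $N=4T-1$ workers, one multiplication per answer, and*
$$R\le100(L+T)+C_\varepsilon T^\varepsilon s\log_2(2L).$$

*(c) If $q$ is a power of two that is sufficiently large in terms of the other parameters, then*
$$R^*(s)\le100(L+T)+C_\varepsilon T^\varepsilon s.$$

For large libraries we also determine the cost of requests that arrive in groups. The proof is in Appendix B.

**Theorem 2.** *Fix positive integers $T,r,s_1,\dots,s_K$, and let*
$$\bar R=T+\sum_{t=1}^K\Big(s_t+\Big\lceil\frac{s_t}{r}\Big\rceil+T-1\Big).$$
*For all sufficiently large $q$ and every $L$, we have $R^*_{s_1,\dots,s_K}\le\bar R$. For all sufficiently large $L$ and every $q$, we have $R^*_{s_1,\dots,s_K}\ge\bar R$.*

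**Corollary 1.** *Let $q$ be sufficiently large.*

*(i) If $L\ge r\,(T+(T+1)s)$, then $R^*(s)=T+(T+1)s$.*

*(ii) Suppose that $q$ is a power of two and $s,T\le L^2$. Let $\Phi=\min\{sT,\,L+T+s\}$. Then*
$$\frac{\Phi}{r+2}\le R^*(s)\le O_\varepsilon(T^\varepsilon\Phi).$$
*The factor $T^\varepsilon$ can be dropped if $s\le(L+T)/T^\varepsilon$ or $s\ge LT$.*

*Proof.* Part (i) combines Theorem 1(a) with the upper bound of Theorem 2. The upper bounds in (ii) follow from $T+(T+1)s\le3sT$, Theorem 1(c) and (2).

For the lower bound, $s$ distinct requests force $R\ge s$. If $R\le T$, then all queries together are independent of the requests, so they must span every $\mathbf E_{ij}$. Thus $R\ge\min\{T+1,L^2\}\ge T$. Finally, Theorem 1(a) gives $rR\ge\min\{sT,L\}$. Adding the three bounds gives $(r+2)R\ge\Phi$. ∎

**Remark 1.** Take $r=1$, $L=T^2$ and a large field of characteristic two. Then $T-2$ adaptive products cost exactly $T^2-2$ answers, while $T^{2-\varepsilon}$ adaptive products still cost only $O_\varepsilon(T^2)$. For the latter task, multi-round FPMM uses about $2T^{3-\varepsilon}$ answers.

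**Remark 2.** For $K=1$, the value $\bar R$ is the formula of [1] without partitioning, with groups of unequal size allowed. Up to rounding, Theorem 2 says that each further round of adaptivity costs exactly $T-1$ answers when the libraries and the field are large.

**Remark 3.** The lower bounds also hold when matrices are split into row and column blocks as in [1]. Restricting each query to the first block of every matrix gives a scheme in our model with the same $R$. Partitioning makes the answers smaller, but it cannot make them fewer.

## V. Achievable Scheme: Proof of Theorem 1(b) and (c)

Fix $\mu\ge2$ with $4/(\mu+1)\le\varepsilon$. Let $\kappa$ be the largest power of two with $\kappa^{\mu+1}\le T$, and put $M=\kappa^{\mu-1}=2^\ell$. Then
$$\kappa^2\le T/M\le2^{\mu+1}\kappa^2.\tag{3}$$
We may assume that $\kappa\ge2$, that $\ell\le\kappa$, and that Lemma 2 applies. Otherwise $T$ is bounded in terms of $\varepsilon$, and it suffices to fetch each requested product by Lemma 1. All vectors below are over a field of characteristic two.

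### A. General Scheme

#### 1) Encoding Phase

*The code.* Let $\beta\ge0$ be the least integer with $2^\beta\kappa^\mu/2\ge L$. Then $2^\beta\kappa^\mu\le4L+T$ and $\beta\le\log_2L$. Take the direct sum of $2^\beta$ copies of the code in Lemma 2. Its coordinates are the *positions*
$$(\rho,\tau,\sigma)\in\{0,1\}^\beta\times\mathbb F_\kappa\times\mathbb F_\kappa^{\mu-1}.$$
Keep $L$ rows of a systematic generator matrix, and call the resulting columns $\mathbf u_{\rho,\tau,\sigma}\in\mathbb F_2^L$. Each $\mathbf e_i$ is the column at some position $(\rho_i,\tau_i,\sigma_i)$. Since lines sum to zero, every slope $w\in\mathbb F_\kappa^{\mu-1}$ gives
$$\mathbf e_i=\sum_{\tau\ne\tau_i}\mathbf u_{\rho_i,\ \tau,\ \sigma_i+(\tau-\tau_i)w}.\tag{4}$$

*The network.* Identify $\mathbb F_\kappa^{\mu-1}$ with $\{0,1\}^\ell$, and let $\Delta=\beta+\ell$. A node consists of a color $\tau\in\mathbb F_\kappa$, a level $k\in\{0,\dots,\Delta\}$, and a binary string of length $\max\{\beta-k,0\}+\ell$. The position $(\rho,\tau,\sigma)$ is the level-$0$ node with color $\tau$ and string $\rho\sigma$. Nodes of level $\Delta$ are called *exits*. There are three kinds of edges, and none changes the color.

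- Each level-$0$ node has one *entry edge* from outside.
- A node of level $k<\beta$ has one edge to level $k+1$, which deletes the first bit.
- A node of level $\beta\le k<\Delta$ has two edges to level $k+1$, which delete the first bit and append $0$ or $1$.

Each node meets at most four edges. The number of edges is at most
$$3\cdot2^\beta\kappa^\mu+2\ell\kappa^\mu\le12L+5T.$$
For $\zeta\in\{0,1\}^\ell$, the *route* from $(\rho,\tau,\sigma)$ to $\zeta$ takes the entry edge, deletes $\rho$, and then shifts in $\zeta$. It has $\Delta+1$ nodes and $\Delta+1$ edges.

*The hints.* The master keeps a left copy and a right copy of the network. It draws independent uniform vectors in $\mathbb F_q^L$: a *pad* $\mathbf p_v$ for each node $v$ and a *mask* $\mathbf z_\eta$ for each edge $\eta$. The *label* of an edge is
$$\mathbf y_\eta=\begin{cases}\mathbf u_v+\mathbf p_v&\text{if $\eta$ is the entry edge of $v$,}\\ \mathbf p_v+\mathbf p_{v'}&\text{if $\eta$ joins $v$ to $v'$.}\end{cases}$$
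In round $0$ the master uses Lemma 1 to fetch

- $\mathbf y_\eta\mathbf z_\eta^\top$ for every left edge,
- $\mathbf z_\eta\mathbf y_\eta^\top$ for every right edge, and
- $\mathbf p_v\mathbf p_{v'}^\top$ for every left exit $v$ and right exit $v'$ with the same string.

There are $\kappa^2M\le T$ exit hints, and hence at most $24L+11T$ hints in all.

#### 2) Query and Computation

Consider a request $(i,j)$ and a pair $(w,\zeta)$. In the left copy, take the routes to $\zeta$ from the $\kappa-1$ positions on the right side of (4). In the right copy, do the same with $j$ in place of $i$. Routes in the same copy have different colors, so all routes are disjoint. Together they have
$$c=2(\kappa-1)(\Delta+1)$$
nodes and $c$ edges. Once routes have been used, their nodes are marked *spent*.

**Lemma 3.** *If fewer than $M$ nodes are spent, then some $(w,\zeta)$ gives routes that avoid all spent nodes.*

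*Proof.* Choose $(w,\zeta)$ uniformly. For a fixed color $\tau\ne\tau_i$, the string $\sigma=\sigma_i+(\tau-\tau_i)w$ is uniform and independent of $\zeta$. At each level, the last $\ell$ bits of the node on this route form a fixed window of $\sigma\zeta$, so they are uniform. Thus any given left node is used with probability at most $1/M$. The same holds on the right, and a union bound finishes the proof. ∎

The master takes the first such pair in a fixed order. Let $\mathcal E$ and $\mathcal E'$ be the edges of the left and right routes. Let $\mathbf p$ and $\mathbf p'$ be the sums of the pads at the exits of the left and right routes. The master sends worker $1$ the $c$ *online queries*
$$(\mathbf y_\eta,\ \mathbf z_\eta+\mathbf e_j)\quad(\eta\in\mathcal E),\qquad(\mathbf z_\eta+\mathbf p,\ \mathbf y_\eta)\quad(\eta\in\mathcal E').\tag{5}$$

#### 3) Reconstruction

The labels along a route telescope, so (4) gives
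$$\sum_{\eta\in\mathcal E}\mathbf y_\eta=\mathbf e_i+\mathbf p,\qquad\sum_{\eta\in\mathcal E'}\mathbf y_\eta=\mathbf e_j+\mathbf p'.$$
Add up the matrices of the queries (5) and the hints of the same edges. The masks cancel, leaving
$$(\mathbf e_i+\mathbf p)\mathbf e_j^\top+\mathbf p(\mathbf e_j+\mathbf p')^\top=\mathbf E_{ij}+\mathbf p\mathbf p'^\top.$$
All routes end at the string $\zeta$, so $\mathbf p\mathbf p'^\top$ is a sum of $(\kappa-1)^2$ exit hints. The master therefore recovers $\mathbf A_i\mathbf B_j$.

#### 4) Refresh

Let $d=\lceil M/c\rceil$. After every $d$ requests, the master redraws the pads of the spent nodes and the masks of the edges that meet them. It fetches every hint that involves a redrawn vector, and clears the marks.

At most $4dc$ edge hints and $d\kappa^2$ exit hints are affected. The master pads this list with zero matrices to length exactly $d(4c+\kappa^2)$, so the schedule is fixed. Before any request at most $(d-1)c<M$ nodes are spent, so Lemma 3 always applies.

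### B. Privacy

Fix the sequence of requests. This fixes all routes. Regard each redrawn pad or mask as a new random variable. Then each pad belongs to at most one used route, and each mask occurs in at most one online query.

The labels along a route $v_0,\dots,v_\Delta$ are
$$\mathbf u_{v_0}+\mathbf p_{v_0},\quad\mathbf p_{v_0}+\mathbf p_{v_1},\quad\dots,\quad\mathbf p_{v_{\Delta-1}}+\mathbf p_{v_\Delta}.$$
This is an invertible affine function of the pads of the route. Hence all labels ever sent in (5) are independent and uniform.

Conditioned on all pads, the other halves of the online queries are distinct masks shifted by constants. So all online queries together are uniform. Conditioned on all pads and masks, the setup and refresh queries of any $T$ workers are uniform by Lemma 1.

Thus the view of any $T$ workers is uniform for every sequence of requests. This remains true even if they see every online query.

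### C. System Complexities and Decoding Complexity

The setup takes at most $4(24L+12T)\le100(L+T)$ answers. There are at most $s/d$ refreshes. By (3), the remaining cost per request is at most
$$c+\frac{4\big(d(4c+\kappa^2)+T\big)}{d}\le17c+4\kappa^2+\frac{4cT}{M}\le\frac{25cT}{M}\le100\cdot2^\mu\kappa^3(\Delta+1).\tag{6}$$
We have $\Delta+1\le\log_2L+\kappa+1\le2\kappa\log_2(2L)$ and $\kappa^4\le T^\varepsilon$. This proves Theorem 1(b).

The master stores $O(L+T)$ matrices of size $\alpha\times\alpha$ and $O(L+T)$ vectors of length $L$. It decodes a product by adding at most $2c+\kappa^2$ matrices. Fetching hints requires only entrywise polynomial interpolation.

### D. Removing the Logarithm

If $L<T^2$, then $\log_2(2L)=O_\varepsilon(T^{\varepsilon/2})$, so (c) follows from (b) applied with $\varepsilon/2$.

If $L\ge T^2$, keep only the level-$0$ nodes and their entry edges. Each route is now a single node with its entry edge, so $\Delta=0$ and $c=2(\kappa-1)$. Lemma 3 still holds. We make three further changes.

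- The pad of a left node is $\mathbf p(\xi)$ and that of a right node is $\mathbf p'(\xi)$, with the polynomials of (1). An unused $\xi\in\mathbb F_q$ is taken whenever a pad is drawn or redrawn.
- The exit hints are replaced by the $T^2$ hints $\mathbf p_a\mathbf p_b'^\top$. They span every possible $\mathbf p\mathbf p'^\top$ and are never refreshed.
- Each online query goes to a new worker.

Reconstruction works as before. A coalition now sees at most $T$ labels. Their pads are evaluations at distinct points, so these labels are independent and uniform. The rest of the privacy proof is unchanged.

The setup has at most $2(4L+T)+T^2\le9L+2T$ hints, and (6) holds with $\Delta=0$. This proves Theorem 1(c). ∎

## VI. Converse: Proof of Theorem 1(a)

We use the following fact, familiar from multiplicative secret sharing:
$$\mathbf E_{ij}=\mathbf X+\mathbf Y\ \Longrightarrow\ \mathbf e_i\in\operatorname{col}(\mathbf X)\ \text{ or }\ \mathbf e_j\in\operatorname{row}(\mathbf Y).\tag{7}$$
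Indeed, if $\mathbf e_i\notin\operatorname{col}(\mathbf X)$, some row vector $\phi$ has $\phi\mathbf X=0$ and $\phi\mathbf e_i=1$. Then $\mathbf e_j^\top=\phi\mathbf Y$.

Suppose that $R<L/r$. Draw the requests independently and uniformly, and let $(i,j)$ be request $t$. We claim that the queries of rounds $0,\dots,t$ cannot be split into two fixed sets $\mathcal X$ and $\mathcal Y$ that are each independent of $(i,j)$. A subspace of dimension $k$ contains at most $k$ unit vectors. So for such a split, decodability and (7) would give
$$1\le\Pr[\mathbf e_i\in\operatorname{col}(\mathcal X)]+\Pr[\mathbf e_j\in\operatorname{row}(\mathcal Y)]\le\frac{r|\mathcal X|+r|\mathcal Y|}{L}<1.$$

By privacy, any fixed set of at most $T$ queries is independent of the requests. Taking $t=1$ gives $n_0+n_1\ge2T+1$.

For $t\ge2$, the queries of all earlier rounds are independent of request $t$, because they were formed before it arrived. Hence $n_t\ge T+1$. Summing over the rounds gives $R\ge T+(T+1)s$. ∎

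## VII. Conclusion

Under linear decoding and a fixed schedule, a master that does not know its group pays for collusion on every request until it has collected $L/r$ answers. Over large fields of characteristic two, a setup of $O(L+T)$ answers restores the cost of grouped retrieval up to a factor $T^{o(1)}$.

Two questions remain open. We do not know whether the factor $T^{o(1)}$ is needed in the range of $s$ where Corollary 1 leaves it. We also do not know whether Theorem 1(c) holds over large prime fields, where Lemma 2 is not available.

## Appendix

### A. Proof of Lemma 2

The line conditions have coefficients in $\mathbb F_2$, so the dimension is unchanged if we allow values in $\mathbb F_\kappa$. Write $\kappa=2^h$ and $\nu=\lceil\log_2\mu\rceil$. Among the $h$ bit positions, fix $\lfloor h/\nu\rfloor$ disjoint windows of $\nu$ consecutive positions.

Call a monomial $\prod_ix_i^{a_i}$ with $0\le a_i<\kappa$ *good* if, in some window, all the $a_i$ have only zero bits. The $\kappa^\mu$ monomials are linearly independent functions. The fraction of good ones is $1-(1-2^{-\mu\nu})^{\lfloor h/\nu\rfloor}$, which tends to $1$. It remains to show that a good monomial sums to zero on every line.

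By Lucas' theorem, its restriction to a line with parameter $t$ is a combination of powers $t^{b_1+\dots+b_\mu}$, where the one-bits of $b_i$ are among those of $a_i$. Such a power sums to zero over $\mathbb F_\kappa$ unless its exponent is a positive multiple of $\kappa-1$.

Multiplication by a power of two modulo $\kappa-1$ rotates the bits, so we can move the zero window to the top. If the $b_i$ are not all zero, the rotated numbers $b_i'$ satisfy
$$0<\sum_ib_i'\le\mu(\kappa/2^\nu-1)\le\kappa-2.$$
Hence the exponent is not a positive multiple of $\kappa-1$. ∎

### B. Proof of Theorem 2

*Achievability.* We run the code of [1] in every round, and choose its noise so that $T$ of its evaluations are the same in all rounds. Fix distinct poles $f_1,\dots,f_{\max_t s_t}$ and further distinct points $x_1,\dots,x_T$. In round $0$, each worker $g\in[T]$ receives independent uniform pairs $(\mathbf a_{k,g},\mathbf b_{k,g})$, $k\in[r]$.

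Consider a round with requests $(i_l,j_l)$, $l\in[s]$. Split $[s]$ in a fixed way into groups $\mathcal Q_1,\dots,\mathcal Q_r$ of size at most $\delta=\lceil s/r\rceil$. With $\omega_k(x)=\prod_{l\in\mathcal Q_k}(x-f_l)$, set
$$\mathbf a_k(x)=\omega_k(x)\Big(\sum_{l\in\mathcal Q_k}\frac{\mathbf e_{i_l}}{x-f_l}+\mathbf z_k(x)\Big),\qquad\mathbf b_k(x)=\sum_{l\in\mathcal Q_k}\frac{\mathbf e_{j_l}}{x-f_l}+\mathbf z'_k(x).$$
Here $\mathbf z_k$ and $\mathbf z_k'$ are the unique polynomials of degree less than $T$ that give $\mathbf a_k(x_g)=\mathbf a_{k,g}$ and $\mathbf b_k(x_g)=\mathbf b_{k,g}$ for all $g\in[T]$. Partial fractions give
$$\sum_k\mathbf a_k(x)\mathbf b_k(x)^\top=\sum_{l=1}^s\frac{\gamma_l\mathbf E_{i_lj_l}}{x-f_l}+\mathbf I(x),$$
where $\gamma_l\ne0$ and $\mathbf I$ is a polynomial of degree at most $\delta+2T-2$. So $s+\delta+2T-1$ evaluations suffice for decoding. The setup supplies $T$ of them, and $s+\delta+T-1$ new workers supply the rest. The total over all rounds is $\bar R$.

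It remains to choose the new evaluation points. Let $\lambda_1,\dots,\lambda_T$ be the Lagrange basis for $x_1,\dots,x_T$. Up to shifts that do not depend on the randomness,
$$\mathbf a_k(x)=\sum_g\frac{\omega_k(x)\lambda_g(x)}{\omega_k(x_g)}\,\mathbf a_{k,g},\qquad\mathbf b_k(x)=\sum_g\lambda_g(x)\,\mathbf b_{k,g}.$$
In each of these $2r$ expressions, the $T$ coefficients are linearly independent polynomials of degree less than $\delta+T$. The coefficient vector therefore lies in a given hyperplane of $\mathbb F_q^T$ for fewer than $\delta+T$ values of $x$.

The setup workers have the unit vectors as their coefficient vectors. Choose the other points one at a time, distinct from the poles and from earlier points. For each of the $2r$ expressions, avoid every hyperplane spanned by the coefficient vectors of $T-1$ earlier workers, from any rounds. The number of excluded values is bounded independently of $q$ and $L$, so this is possible for large $q$. Any $T$ workers then have linearly independent coefficient vectors in every expression, and their queries are uniform.

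*Converse.* Suppose that $R<\bar R$, and draw all requested pairs independently and uniformly. Let $U_t$ and $V_t$ be the spans of the left and right unit vectors requested in round $t$.

Let $X$ be a random subspace of dimension at most $r\bar R$ that is independent of $\mathcal S_t$. The $s_t$ left unit vectors fail to be linearly independent modulo $X$ with probability at most $s_t(r\bar R+s_t)/L$. The same holds for the right unit vectors. There are at most $2^{\bar R}$ sets of queries. So for large $L$, a union bound gives an outcome in which, for every $t$, we have $\dim U_t=\dim V_t=s_t$ and:

1. $U_t\cap\operatorname{col}(\text{queries before round }t)=0$;
2. $U_t\cap\operatorname{col}(\mathcal X)=0$ and $V_t\cap\operatorname{row}(\mathcal X)=0$ for every set $\mathcal X$ of at most $T$ queries.

Fix this outcome and a round $t$. For $t\ge2$, let $W$ be the span of the earlier query matrices, and let $\mathbf Q_1,\dots,\mathbf Q_n$ be those of round $t$. For $t=1$, let $W=0$ and let $\mathbf Q_1,\dots,\mathbf Q_n$ be those of rounds $0$ and $1$. Let $\mathcal D$ be the span of the $s_t$ requested matrices $\mathbf E_{ij}$. By property 1, $W\cap\mathcal D=0$.

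Among the $\mathbf Q_g$, choose a basis $\mathbf M_1,\dots,\mathbf M_\nu$ of their span modulo $W+\mathcal D$. Decodability gives
$$W+\operatorname{span}\{\mathbf Q_g\}=W\oplus\mathcal D\oplus\operatorname{span}\{\mathbf M_l\},$$
so $n\ge s_t+\nu$. Write
$$\mathbf Q_g=\mathbf W_g+\mathbf D_g+\sum_lc_{gl}\mathbf M_l$$
according to this decomposition. Projecting onto $\mathcal D$ shows that the $\mathbf D_g$ span $\mathcal D$.

Let $\mathcal M$ consist of all but $\min\{\nu,T-1\}$ of the $\mathbf M_l$. Let $\phi$ be any row vector that annihilates $\operatorname{col}(W)+\operatorname{col}(\mathcal M)$. Then
$$\phi\mathbf D_g=\phi\mathbf Q_g-\sum_{\mathbf M_l\notin\mathcal M}c_{gl}\,\phi\mathbf M_l.$$
The left side lies in $V_t$, and the right side lies in the row space of at most $T$ queries. By property 2, both are zero. Since this holds for all $\phi$ and $g$,
$$U_t=\operatorname{col}(\mathcal D)\subseteq\operatorname{col}(W)+\operatorname{col}(\mathcal M).\tag{8}$$
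Property 1 now gives $r|\mathcal M|\ge s_t$. In particular $\mathcal M$ is nonempty, so $\nu=|\mathcal M|+T-1$. Therefore
$$n\ge s_t+|\mathcal M|+T-1\ge s_t+\lceil s_t/r\rceil+T-1.$$

For $t=1$, (8) reads $U_1\subseteq\operatorname{col}(\mathcal M)$, so property 2 forces $|\mathcal M|>T$. Reducing modulo the column spaces of $T$ members of $\mathcal M$ and using property 2 again gives $r(|\mathcal M|-T)\ge s_1$. Rounds $0$ and $1$ together thus need $T$ further answers. Summing over the rounds gives $R\ge\bar R$, a contradiction. ∎
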